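# Inferring Attacks from Preferences: Exact Complexity for Three Gradual Semantics and a Sharp Threshold for the h-Categoriser

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradual semantics turns initial weights and attacks into acceptability degrees, and these into a ranking of the arguments. We study the inverse question posed by Oren and Yun: given the weights and the ranking, is there an attack relation that explains them? We show that this problem is NP-complete for the weighted max-based semantics, although it is polynomial when the degrees are known. For the weighted h-categoriser and card-based semantics it is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$, that is, NP with an oracle for the sign of an arithmetic circuit. It therefore lies in NP if and only if PosSLP does. The lower bounds hold for rankings without ties and for weights with a polynomially bounded common denominator. We then give an efficient construction of attack relations for the h-categoriser, and derive a sharp threshold for strict rankings of $n$ arguments whose weights are all at least $c/\sqrt n$. If $c>1$ and $n$ is large, every such ranking can be explained. If $c<1$, the problem remains $\mathrm{NP}^{\mathrm{PosSLP}}$-complete.

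## 1. Introduction

Abstract argumentation evaluates arguments through the attacks between them [5]. A weighted gradual semantics also gives each argument an initial weight, and lowers this weight according to the strength of the attackers [2]. The resulting acceptability degrees are mostly used to order the arguments.

Several inverse problems arise when part of this process is hidden. Oren and Yun [12] hide the attacks. Given all weights and all degrees, they show that the existence of a suitable attack relation is polynomial to decide for the weighted max-based semantics (MB), and NP-complete for the weighted h-categoriser (HC) and card-based (CB) semantics. They point out, however, that one usually observes preferences and not degrees. They propose inference from preferences as a way to test an agent's rationality and to model opponents. They leave this problem open, expecting its complexity to resemble that of inference from degrees.

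In this paper we determine its complexity for all three semantics.

| Semantics | Weights and degrees given [12] | Weights and ranking given |
|---|---|---|
| MB | polynomial | NP-complete (Theorem 1) |
| HC | NP-complete | $\mathrm{NP}^{\mathrm{PosSLP}}$-complete (Theorem 2) |
| CB | NP-complete | $\mathrm{NP}^{\mathrm{PosSLP}}$-complete (Theorem 2) |

The two problems thus differ in complexity for MB unless $\mathrm P=\mathrm{NP}$. For HC and CB they have the same complexity exactly when $\mathrm{PosSLP}\in\mathrm{NP}$, which is an open question in numerical computation.

When the degrees are known, the attackers of each argument can be chosen separately. A ranking couples all of these choices. It also gives a reduction little control, since no attack can be prescribed or forbidden and no degree can be specified. Our main construction shows that a strict ranking can nevertheless force the unknown attacks to carry out an arbitrary arithmetic computation.

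We also ask when the rationality test can reject an agent at all. For HC and strict rankings we give a simple necessary condition, and show that it becomes sufficient under a slack and a size assumption (Theorem 3). This yields the threshold at minimum weight $1/\sqrt n$ (Corollary 2).

Section 2 recalls the semantics and the complexity notions. Section 3 proves the classification, and Section 4 constructs solutions. Section 5 covers related work and open questions, and Section 6 concludes.

## 2. Background

**Definition 1.** A *weighted argumentation framework* $\langle\mathcal A,\mathcal D,w\rangle$ consists of a finite set $\mathcal A$ of arguments, an attack relation $\mathcal D\subseteq\mathcal A\times\mathcal A$, and initial weights $w:\mathcal A\to(0,1]$. We write $n=|\mathcal A|$ and $\mathtt{Att}(a)=\{b\mid(b,a)\in\mathcal D\}$.

As in [12], self-attacks are allowed. Excluding weight $0$ loses nothing, since arguments of weight $0$ affect no others and always form the bottom class of the ranking.

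**Definition 2.** For $S:\mathcal A\to(0,1]$ and non-empty $B\subseteq\mathcal A$, the *load* of $B$ is

$$\Lambda_{MB}(B,S)=1+\max_{b\in B}S(b),\qquad \Lambda_{HC}(B,S)=1+\sum_{b\in B}S(b),\qquad \Lambda_{CB}(B,S)=1+|B|+\frac1{|B|}\sum_{b\in B}S(b).$$

The empty set has load $1$. The *acceptability degrees* under $x\in\{MB,HC,CB\}$ are given by the unique $S:\mathcal A\to(0,1]$ with

$$S(a)\,\Lambda_x(\mathtt{Att}(a),S)=w(a)\qquad\text{for all }a\in\mathcal A.\tag{1}$$

Existence and uniqueness are proved in [2]. A *ranking* is a total preorder $\succeq$ on $\mathcal A$, and it is *strict* if it has no ties. An attack relation *realises* $\succeq$ if its degrees satisfy $S(a)\ge S(b)\iff a\succeq b$.

**Example 1.** Let $\mathcal A=\{a,b\}$, $a\succ b$ and $w(b)=0.9$. If $w(a)=0.6$, the single attack $(a,b)$ realises the ranking under all three semantics. If $w(a)=0.2$, nothing does. Both degrees would be at most $0.2$, so the load on $b$ would be at most $3.2$, whereas $0.9/3.2>0.2$.

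A *straight-line program* computes an integer from the constant $1$ by a sequence of additions, subtractions and multiplications. PosSLP asks whether the result is positive. An oracle for it captures polynomial time with exact unit-cost arithmetic, and $\mathrm{NP}^{\mathrm{PosSLP}}$ contains the Euclidean travelling salesman problem [1]. PosSLP lies in the counting hierarchy [1, 10] and is not known to lie in NP.

All our reductions are polynomial-time many-one. We call a problem *strongly* hard if it is hard on instances whose weights have a common denominator bounded by a fixed polynomial in $n$.

We need a convenient hard problem. A *layered circuit* on bits $b_1,\dots,b_r$ is a sequence of at least two lists of entries, called layers. Layer $0$ is $(1,b_1,\dots,b_r)$. Each later layer is of one of two kinds:

- In a *linear* layer, every entry is $X+\beta Y$, where $X,Y$ are entries of the preceding layer and $\beta\in\{-1,0,1\}$.
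- In a *squaring* layer, every entry is the square of an entry of the preceding layer.

Some entries of the last layer are designated as outputs. The next lemma combines standard constructions (cf. [1, 16]).

**Lemma 1.** *It is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard to decide whether some $b\in\{0,1\}^r$ makes all outputs of a layered circuit positive, even if no output vanishes for any $b$.*

*Proof.* Let $b$ encode a computation of the oracle machine, including its queries and the claimed answers $\alpha_j\in\{0,1\}$. Pad the number and length of the queries to a fixed polynomial, and encode their instructions by indicator bits. The Cook–Levin construction gives a $\{0,1\}$-valued program $V(b)$ that tests whether $b$ is a well-formed accepting computation relative to the claimed answers. The value $W_j$ of query $j$ is computed from $b$ by the recursion

$$v_0=1,\qquad v_k=\sum_{i,i'<k}\ \sum_{\circ\in\{+,-,\times\}} b_{j,k,i,i',\circ}\,(v_i\circ v_{i'}).$$

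Take as outputs $2V-1$ and all $(2\alpha_j-1)(2W_j-1)$. These are odd. They are all positive exactly when $b$ is an accepting computation with correct answers.

To make this program layered, let $z_0=1,z_1,z_2,\dots$ be its successive values, inputs first. Suppose a layer holds $C\cdot(z_0,\dots,z_j)$ with $C>0$. Each of $z_0,\dots,z_{j+1}$ has the form $UZ$ with $U=X+\beta Y$ and $X,Y,Z\in\{z_0,\dots,z_j\}$. Since $4UZ=(U+Z)^2-(U-Z)^2$, four more layers produce $4C^2\cdot(z_0,\dots,z_{j+1})$. Positive factors do not change the signs of the outputs. ∎

## 3. Inferring Attacks from Preferences

**Problem 1.** The decision problem $\mathcal{DEC}^x_r$ takes a set $\mathcal A$, rational weights $w$ and a ranking $\succeq$. It asks whether some $\mathcal D\subseteq\mathcal A\times\mathcal A$ realises $\succeq$ under the semantics $x$.

We first build a tool common to the three semantics, and then treat them in turn.

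### 3.1 Measuring Degrees with a Ranking

Two additional arguments let a ranking confine degrees to numerical intervals. Fix $n$, and let

$$0<s\le\tfrac12,\qquad 0<\rho\le\frac{s}{100(n+1/s)},\qquad I=\Big[s-\frac\rho{20},\,s+\frac\rho{20}\Big],\qquad u=s+\rho,\qquad \ell=s-5\rho .$$

A *layout* is a strictly ranked set of $n-2$ weighted arguments. Some of them, including the first and the last, are called *marks* and have weights in $I$. The others are called *probes*.

The *closure* of a layout adds an argument $\top$ of weight $u$, ranked first, and an argument $\bot$ of weight $\ell\Lambda^*$, ranked last. Here $\Lambda^*$ is the load of $n$ arguments of degree $u$. It equals $1+u$ for MB, $1+nu$ for HC, and $1+n+u$ for CB.

**Lemma 2.** *Suppose that all weights of the closure are at most $1$.*

1. *In every realisation of the closure, the marks are unattacked, all degrees in the layout lie in $I$, $S(\top)=s+\rho$, and $s-5\rho\le S(\bot)<s-2\rho$.*
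2. *If the layout has a realisation in which the marks are unattacked, then the closure is realisable.*

*Proof.* Put $v=s-2\rho$, so that $\ell u<v^2$. We first observe:

$(*)$ If every argument attacks $\bot$ and all other degrees are at least $v$, then $S(\bot)<v$.

Indeed, otherwise all degrees are at least $v$, so the load on $\bot$ is at least $(v/u)\Lambda^*$. Then $S(\bot)\le\ell u/v<v$, a contradiction.

For item 1, all degrees are at most $S(\top)\le u$. Every load is therefore at most $\Lambda^*$, so all degrees are at least $S(\bot)\ge\ell$. By (1), an attacked argument has weight at least $\ell(1+\ell)$. This exceeds $u$, because $u-\ell=6\rho\le0.06s^2<\ell^2$. Hence $\top$ and the marks are unattacked, and the ranking places all degrees of the layout in $I$.

It remains to bound $S(\bot)$ from above. Under MB, $\bot$ is attacked since its weight exceeds $u$. Thus $S(\bot)\le\ell(1+u)/(1+\ell)\le\ell+2\rho<v$. Under HC or CB, having at most $n-1$ attackers would give

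$$S(\bot)\ge\ell\Big(1+\frac1{n+1/s}\Big)\ge\ell+50\rho>u.$$

So every argument attacks $\bot$, and $(*)$ applies.

For item 2, add the attacks $\mathcal A\times\{\bot\}$. The degrees in the layout are unchanged and lie in $I$. We have $S(\top)=u$, and $(*)$ places $\bot$ last. ∎

Our layouts consist of *clusters*, which are short lists of arguments that begin and end with a mark. Each cluster has a numerical *centre*, and clusters are ranked by decreasing centre.

### 3.2 The Weighted Max-based Semantics

**Theorem 1.** *$\mathcal{DEC}^{MB}_r$ is NP-complete. It is strongly NP-hard even for strict rankings.*

*Proof.* **Membership.** Keeping only one strongest attacker of each attacked argument preserves (1). We may therefore guess a relation in which each argument has at most one attacker. Following attackers backwards leads to an unattacked argument or to a cycle.

On a cycle, a degree is the positive fixed point of a composition of maps $t\mapsto w(a)/(1+t)$. This composition is a Möbius map with coefficients of polynomial size. Hence every degree can be computed in the form $\alpha+\beta\sqrt\gamma$ with rationals of polynomial size. Two such numbers can be compared in polynomial time.

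**The source problem.** We reduce from satisfiability of clauses $\neg y\vee l\vee z$, where $l$ is a literal and $y,z$ are variables or the constants $0,1$. This problem is NP-hard. Given a 3-CNF formula, introduce a complement $y'$ of each variable $y$ through the clauses $\neg1\vee y\vee y'$ and $\neg y\vee\neg y'\vee0$. Then rewrite the first and third literal of each original clause with the required signs.

**The layout.** The number $n$ of arguments below depends only on the formula. Put $s=1/2$, $\rho=1/(200(n+2))$ and $h=\rho/(4000n)$. The clusters have centres $s,\ s+100h,\ s+200h,\dots$. A probe *aimed from $c'$ at $p$* is one of weight $p(1+c')$.

- The cluster with centre $s$ consists of two marks of weights $s\pm9h$.
- Each variable has a cluster, with centre $c$ say. It consists of marks $c\pm9h$ and, between them, a probe aimed from $s$ at $c$. The constants $1$ and $0$ have similar clusters, with the probe replaced by a mark $c+3h$ or $c-3h$ respectively.
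- Each clause $\neg y\vee l\vee z$ has a cluster, with centre $c$ say. It consists of marks $c\pm4h$ and, between them, probes $a_1\succ a_2\succ a_3$. These are aimed from the centres of $y$, of the variable of $l$, and of $z$, at $c+2h$, $c+\epsilon h$ and $c-2h$ respectively. Here $\epsilon=1$ if $l$ is positive, and $\epsilon=-1$ otherwise.

The instance is the closure of this layout. All marks lie in $I$, and all weights are multiples of $h^2$ in $(0,1]$.

**Possible degrees.** Consider a realisation and apply Lemma 2. Every probe is attacked, because its weight exceeds $u$. If a probe aimed from $c'$ at $p$ has a strongest attacker of degree $t$, its own degree is

$$p-\frac{p}{1+t}\,(t-c').$$

The factor $p/(1+t)$ is within $1\%$ of $1/3$. The enclosing marks keep the degree within $9h$ of $p$, so $|t-c'|\le28h$. The strongest attacker therefore belongs to the cluster with centre $c'$.

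In particular, the middle member of the cluster of a variable $y$ differs from its centre by $3hv_y$, up to $1\%$, for some $v_y\in\{-1,1\}$. Call $y$ true when $v_y=1$.

In a clause cluster with centre $c$, call $(S(a)-c)/h$ the *position* of $a$. Up to an error below $0.1$, the three possible strongest attackers give the following positions.

| Probe | Positions |
|---|---|
| $a_1$ | $5,\ \ 2-v_y,\ \ -1$ |
| $a_2$, if $l$ is true | $4\epsilon,\ \ 0,\ \ -2\epsilon$ |
| $a_2$, if $l$ is false | $4\epsilon,\ \ 2\epsilon,\ \ -2\epsilon$ |
| $a_3$ | $1,\ \ -2-v_z,\ \ -5$ |

**Correctness.** The marks exclude the positions $\pm5$. If a clause were false, the position of $a_1$ would be at most $1.1$ and that of $a_3$ at least $-1.1$. The position of $a_2$ would have absolute value at least $1.9$, contradicting $a_1\succ a_2\succ a_3$. So a realisation yields a satisfying assignment.

Conversely, take a satisfying assignment and leave the marks unattacked. Attack the probe of each variable by the mark $s-9h$ if the variable is true, and by $s+9h$ otherwise. In each clause, choose attackers that put $a_1$ at $2-v_y$ and $a_3$ at $-2-v_z$. If $l$ is true, put $a_2$ at $0$. Otherwise $y$ is false or $z$ is true, and we put $a_2$ at $2$ or $-2$ respectively. This realises the layout, and Lemma 2 applies. ∎

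### 3.3 The Weighted H-Categoriser and Card-based Semantics

**Theorem 2.** *$\mathcal{DEC}^{HC}_r$ and $\mathcal{DEC}^{CB}_r$ are $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. Both are strongly hard even for strict rankings. For HC, we may additionally require all weights to be at least $1/(\sqrt n+2)$.*

Lemma 3 gives the upper bound. For the lower bound we introduce networks of nonlinear gates. Lemma 4 shows that a ranking can enforce such a network, and Lemma 5 that networks simulate layered circuits.

#### Checking a solution

We combine Newton's method with a separation bound, an approach used in [1, 6].

**Lemma 3.** *Under HC and CB, two degrees of a given framework with rational weights can be compared in $\mathrm P^{\mathrm{PosSLP}}$.*

*Proof.* Once the attacks are fixed, the load on $a$ at a vector $X$ is $c_a+(MX)_a$. Here $c_a\ge1$, and $M$ is a non-negative rational matrix with row sums at most $n$. All degrees lie in $[\omega,1]$, where $\omega=\min_a w(a)/(n+2)$. We use the maximum norm.

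In logarithmic coordinates on $(0,1]^{\mathcal A}$, the Jacobian of $X\mapsto\big(w(a)/(c_a+(MX)_a)\big)_a$ has absolute row sums $(MX)_a/(c_a+(MX)_a)\le n/(n+1)$. So polynomially many iterations, starting from $w$, give $\|X-S\|\le\omega/(8n)$.

Now apply Newton's method to $F(X)_a=X_a(c_a+(MX)_a)-w(a)$. Its Jacobian $J$ satisfies

$$J\operatorname{diag}(X)=\operatorname{diag}\big(X_a(c_a+(MX)_a)\big)+\operatorname{diag}(X)\,M\operatorname{diag}(X).$$

Row $a$ of this matrix is diagonally dominant with margin at least $X_a$. Hence $\|J^{-1}\|\le\max X/\min X\le4/\omega$ whenever $\|X-S\|\le\omega/2$. Since $F$ is quadratic, the next iterate $X'$ satisfies $\|X'-S\|\le(4n/\omega)\|X-S\|^2$. After $k$ steps the error is at most $2^{-2^k}$.

The number $S(a)-S(b)$ is the only real satisfying an existential formula with $n$ quantified variables and quadratic polynomials, whose integer coefficients have some polynomial bit length $\tau$. Quantifier elimination gives an equivalent quantifier-free formula with coefficients of $\tau2^{O(n)}$ bits [3, Theorem 14.16]. The number must be a root of a non-zero polynomial in that formula. By Cauchy's root bound, it is zero or has absolute value at least $2^{-\tau2^{O(n)}}$.

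Polynomially many Newton steps therefore decide the comparison. We store each rational as a pair of straight-line programs and test signs with the oracle. ∎

#### Networks

Let $(\kappa,\nu)=(1,1)$ for HC and $(\kappa,\nu)=(56,7)$ for CB. In both cases a set $B$ of seven arguments has load $(\kappa+\sum_{b\in B}S(b))/\nu$. For an integer $K\ge24$, put

$$s=\frac1K,\qquad\rho=\frac1{100K^3},\qquad N=\kappa K+7,\qquad\Gamma=10NK^{42},\qquad p_i=\sum_{d=0}^{21}(i\Gamma)^d\quad(1\le i\le K^2).$$

Note that $Ns=\kappa+7s$. The labels $p_i$ come from the usual power-sum construction of sets with distinct sums, and have the following property.

**(P)** If $c\in\mathbb Z^{K^2}$ has at most $22$ non-zero entries, $\|c\|_1<10N$ and $\langle c,p\rangle=0$, then $c=0$.

Indeed, $\langle c,p\rangle=\sum_d\Gamma^d\sum_ic_ii^d$, and each inner sum has absolute value below $\Gamma$. Successive reduction modulo $\Gamma$ shows that all $22$ inner sums vanish. The Vandermonde determinant then gives $c=0$.

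Further, put

$$\theta=\frac{\rho}{100Np_{K^2}},\qquad\eta=\frac\theta{9N^2},\qquad\delta=\frac\eta2,\qquad s_i=s+\theta p_i,$$

$$\varphi_i(t)=\frac{-t}{N+t/s_i}=-\frac tN+\frac{t^2}{N^2s_i}+O(t^3).\tag2$$

The number $1/\delta$ is an integer bounded by a polynomial in $K$, and the $s_i$ are distinct multiples of $\delta$ in $[s,2s]$. For complex $t,t'$ of modulus at most $s$,

$$|\varphi_i(t+t')|\le\tfrac12\max(|t|,|t'|).\tag3$$

On real numbers of absolute value at most $2s$, the map $\varphi_i$ reverses signs.

**Definition 3.** A *network* is an acyclic directed graph on at most $K/6$ nodes, taken from $\{1,\dots,K^2\}$. Nodes $1$ and $2$ are its *sources*. Every other node is a *gate* and has two distinct inputs. Some gates are designated as *tests*. A gate that has a test as an input is called a *switch*. A switch is not a test, and its other input must be node $1$.

A *run* assigns a signal $\xi_k$ to every node, subject to these rules:

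- $\xi_1=0$ and $\xi_2=\delta$;
- a switch $k$ with test input $i$ has $\xi_k\in\{\varphi_k(\xi_i),0\}$;
- any other gate $k$, with inputs $i,j$, has $\xi_k=\varphi_k(\xi_i+\xi_j)$.

A run is *accepting* if every test has a positive signal.

By (3), all signals in a run have absolute value at most $\delta$.

#### Enforcing a network by a ranking

We store each signal in an argument enclosed by marks. As an attacker, this argument is almost indistinguishable from the marks around it. We therefore force each gate to be attacked by three members of each input cluster. This leaves no choice, except at switches.

**Lemma 4.** *From a network one can compute, in time polynomial in $K$, a strictly ranked instance that is realisable if and only if the network has an accepting run. It has $n=K^2-K$ arguments for HC and $n=K-2$ for CB. Its weights are multiples of $\delta^2/7$ in $[1/(K+1),1]$.*

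*Proof.* **The layout.** Each cluster has an integer vector $c$, and its centre is $s+\theta\langle c,p\rangle$. Write $e_i$ for the $i$th unit vector.

- Each node $i$ has a cluster with vector $e_i$, containing an argument $a_i$. For a source, $a_i$ is a mark of weight $s_i+\xi_i$. For a gate, $a_i$ is a probe of weight $Ns_i^2/\nu$. Naming the remaining marks by their weights, the cluster is
$$(s_i+\eta)\succ a_i\succ(s_i-\eta)\qquad\text{if $i$ is not a test,}$$
$$(s_i+3N\eta)\succ a_i\succ(s_i)\succ(s_i-3N\eta)\qquad\text{if $i$ is a test.}$$
- Each gate $k$ with inputs $i,j$ has a second cluster, with vector $f_k=Ne_k-3e_i-3e_j$. It consists of a single *tuning mark*, whose weight is the centre.
- For unused indices $i$, we add clusters with vector $e_i$, each consisting of one mark of weight $s_i$, until the layout has $n-2$ arguments. This is possible since $5K/6+2\le K-2$.

By (P), the centres are distinct, so they are at least $\theta>6N\eta$ apart. They lie within $\rho/50$ of $s$, so all marks lie in $I$. The instance is the closure of this layout, and the condition on $\rho$ in Section 3.1 holds because $n+K\le K^2$.

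A probe has weight $s_i(\kappa+7s+\theta Np_i)/\nu\in[s,18s]$. The weight of $\bot$ is at most $s+ns^2=1$ for HC, and at most $s(n+2)=1$ for CB. Every weight is at least $\ell\ge1/(K+1)$. Since $s,\rho,\theta,\eta$ are multiples of $\delta$, every weight is a multiple of $\delta^2/7$.

**From a realisation to a run.** Let $S$ be the degrees of a realisation, and put $\xi_i=S(a_i)-s_i$. The *deviation* of a layout argument is its degree minus the centre of its cluster. By Lemma 2, all deviations have absolute value at most $3N\eta$.

Fix a gate $k$ with inputs $i,j$. Let $B=\mathtt{Att}(a_k)$ and $t=\nu\Lambda_x(B,S)-Ns_k$. Equation (1) becomes $(s_k+\xi_k)(Ns_k+t)=Ns_k^2$. Hence

$$\xi_k=\varphi_k(t),\qquad|t|\le2N|\xi_k|\le6N^2\eta=\tfrac23\theta.\tag4$$

*Step 1: $B$ consists of seven layout arguments.* The number $\nu\Lambda_x(B,S)=\kappa+7s+\theta Np_k+t$ is within $\rho/20$ of $\kappa+7s$. Under CB the load thus lies in $(8,9)$, which forces $|B|=7$. Under HC the degrees in $B$ sum to within $\rho/20$ of $7s$, and each is within $5\rho$ of $s$. As $\rho\le s/100$, this also forces $|B|=7$. In both cases,

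$$\sum_{b\in B}(S(b)-s)=\theta Np_k+t.\tag5$$

The right side has absolute value at most $\rho/20$. By Lemma 2, the left side is below $-\rho/2$ if $\bot\in B$, and above $\rho/2$ if $\top\in B$ and $\bot\notin B$. So $B$ contains neither.

*Step 2: the clusters used by $B$ are determined.* Let $c$ be the sum of the seven cluster vectors of the members of $B$, minus $Ne_k$. Let $\Delta$ be the sum of their deviations. By (4) and (5),

$$\theta\,|\langle c,p\rangle|=|t-\Delta|\le\tfrac23\theta+21N\eta<\theta .$$

Since $\langle c,p\rangle$ is an integer, it is zero, and $t=\Delta$. The vector $c$ has at most $22$ non-zero entries, and $\|c\|_1\le8N+42<10N$. So $c=0$ by (P).

Suppose that $B$ contains $q$ tuning marks. Summing the coordinates of $c$ gives $q(N-6)+(7-q)=N$, so $q=1$. If this tuning mark belongs to gate $k'$, then coordinate $k'$ of the sum of the seven vectors is at least $N$. Thus $k'=k$, and the other six vectors sum to $3e_i+3e_j$. Hence $B$ consists of the tuning mark of $k$ and three members of each of the clusters with vectors $e_i$ and $e_j$.

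*Step 3: the signals form a run.* We use induction along the network. If $k$ is not a switch, both input clusters have exactly three members. Then $t=\Delta=\xi_i+\xi_j$, as required.

If $k$ is a switch with test input $i$, the cluster of node $1$ contributes $0$ to $\Delta$. Choosing three of the four members of the cluster of $i$ gives

$$t\in\{\xi_i,\ 0,\ \xi_i+3N\eta,\ \xi_i-3N\eta\}.$$

Since $k$ is not a test, $|\xi_k|<\eta$, and (4) gives $|t|\le2N\eta$. By induction and (3), $|\xi_i|\le\delta$. This excludes the last two values.

So $\xi$ is a run. It is accepting because, for each test $i$, the probe $a_i$ is ranked above the mark of weight $s_i$.

**From a run to a realisation.** Take an accepting run, and leave the marks unattacked. Attack each probe $a_k$ by its tuning mark and by the whole cluster of each input that is not a test. For a test input $i$, use the two outer marks, together with $a_i$ if $\xi_k=\varphi_k(\xi_i)$ and with the mark $s_i$ otherwise.

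Then $S(a_k)=s_k+\xi_k$ satisfies (1). All signals have absolute value at most $\delta<\eta$, and those of the tests are positive. The layout is therefore realised, and Lemma 2 applies. ∎

#### Computing with a network

We obtain multiplication from the second-order term of (2), evaluated at very small signals. The idea of extracting multiplication from a nonlinear primitive in this way is known; see Mamino [9]. Two additional difficulties arise here: exact addition is not available, and no two gates compute the same function.

**Lemma 5.** *There is a constant $K_0$ with the following property. Given a circuit as in Lemma 1 with $m$ entries, and $K\ge K_0m^3$, one can compute in time polynomial in $K$ a network that has an accepting run if and only if some $b$ makes all outputs positive.*

*Proof.* We assemble the network from gadgets, giving each new gate an unused index. A *chain* is a path of gates whose second inputs are node $1$.

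By (3), any function $f$ of one signal $t$ computed by gates and node $1$ is holomorphic and bounded by $1$ on $|t|\le s$. If $f(t)=\alpha t^d+O(t^{d+1})$, Cauchy's estimates give

$$|f(t)-\alpha t^d|\le2(|t|/s)^{d+1}\qquad\text{for }|t|\le s/2.\tag6$$

**Multipliers.** Let $z$ be an integer with $N|z|<2^L$. We compute $zN^{-2L}t+O(t^2)$ with $O(L)$ gates. For $z=0$ we use node $1$.

Otherwise, we build levels $j=1,2,\dots$ of three gates $g_j,h_j,h'_j$. Their linear terms will be $(-1/N)^jt$ times $1,z_j,z_j$ respectively. At level $1$, all three gates read $t$ and node $1$, so $z_1=1$. The gates $g_j$ form a chain. The gates $h_{j+1}$ and $h'_{j+1}$ both read $h_j$, together with the same one of $h'_j$, $g_j$ and node $1$. These choices give $z_{j+1}=2z_j$, $z_j+1$ and $z_j$ respectively.

By binary expansion, any positive integer below $2^L$ can be reached by level $2L$ and then kept. If $z>0$, we output $h_{2L}$ with $z_{2L}=z$. If $z<0$, we output $h_{2L+1}$ with $z_{2L+1}=N|z|$.

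**Linear gadgets.** Let $L_0=\lfloor\log_2N\rfloor+1$ and $\lambda=N^{-2L_0-1}$. Apply multipliers with $L=L_0$ and $z=-1,-\beta$ to signals $t,t'$, and join them in a gate. The result is $\lambda(t+\beta t')$ plus terms of order at least two.

**Squarers.** Feed $t$ into a chain of $2L_0$ gates and into a multiplier with $L=L_0$ and $z=-1$. Join the two in a gate. The linear terms cancel, leaving $qt^2+O(t^3)$.

By (2), $q=\sum_g c_g/s_g$, where $g$ ranges over the gates of this gadget and the rationals $c_g$ depend only on $N$ and the wiring. The first gate of the chain has $c_g=N^{-2L_0-2}\ne0$. If $q=0$, we give that gate another unused index, which changes $s_g$ and makes $q\neq0$. The gadget has $O(\log K)$ gates, so $q$ is a computable rational with $O(\log^2K)$ bits.

Build $2m$ such gadgets. Their coefficients $q$ may differ, so we equalise them. Let $P$ be the product of the absolute values of their numerators. Append to each gadget a multiplier for the integer $z=P/q$. Use a common $L_1=O(m\log^2K)$, large enough for all these multipliers and for $P<2^{L_1}$. Each resulting *squarer* computes

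$$ct^2+O(t^3),\qquad\text{with the same }c=PN^{-2L_1}\in(0,\tfrac12].$$

Put $\mu=\min(c,\lambda,s)\le1/24$. Then $\log(1/\mu)=O(m\log^3K)$. For $0<t\le\mu^5$, the error in (6) for a squarer is at most $2\mu^2t^2\le ct^2/2$. Its output therefore lies in $(0,t^2]$.

**A small signal.** Attach to node $2$ a chain whose length is the least even integer above $5\log_2(1/\mu)$. By (3), its output lies in $(0,\mu^5]$. Pass this through $m$ of the squarers in series. The final gate $e$ has the same signal $\varepsilon$ in every run, and

$$0<\varepsilon\le\mu^{5\cdot2^m}.$$

Declare $e$ a test.

**The circuit.** For $i=0,\dots,r$, add a switch $y_i$ that reads $e$. Runs then correspond to bit vectors $(b_0,\dots,b_r)$, where $b_i=0$ means that $y_i$ has signal $0$. Add a test that reads $y_0$ and node $1$. Its signal is positive exactly when $b_0=1$.

Represent entry $i$ of layer $0$ by a further gate that reads $y_i$ and node $1$. Represent the entries of later layers by linear gadgets and the remaining squarers. Declare the gates representing outputs to be tests.

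Fix the bits, with $b_0=1$, and regard these signals as functions of the signal $t$ of $e$. By induction on $j$, an entry with value $v$ in layer $j$ has signal

$$C_j\,v\,t^{d_j}+O(t^{d_j+1}),$$

where $C_j$ and $d_j$ are common to the whole layer. Initially $(C_0,d_0)=(N^{-2},1)$. A linear layer replaces $(C,d)$ by $(\lambda C,d)$, and a squaring layer replaces it by $(cC^2,2d)$.

Thus $C_0\ge\mu$ and $1\ge C_{j+1}\ge\mu C_j^2$. There are at most $m$ layers, so the last has $C\ge\mu^{2^m}$ and $d+1\le2^m$. By (6), an output with value $v$ has a signal that differs from $Cv\varepsilon^d$ by at most

$$2\varepsilon^{d+1}\mu^{-2^m}<C\varepsilon^d .$$

Since $v$ is a non-zero integer, the signal has the sign of $v$. A run is therefore accepting exactly when $b_0=1$ and all outputs are positive.

The construction uses $O(m^2\log^3K)$ nodes. This is at most $K/6$ when $K\ge K_0m^3$ and $K_0$ is large enough. ∎

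*Proof of Theorem 2.* For membership, guess $\mathcal D$ and check the ranking using Lemma 3. For hardness, compose Lemmas 1, 5 and 4. The common denominator $7/\delta^2$ is polynomial in $K$, and hence in $n$. For HC we have $\sqrt n\ge K-1$, so every weight is at least $1/(K+1)\ge1/(\sqrt n+2)$. ∎

**Corollary 1.** *For $x\in\{HC,CB\}$, the problem $\mathcal{DEC}^x_r$ is in NP if and only if PosSLP is in NP.*

*Proof.* PosSLP reduces to $\mathcal{DEC}^x_r$ by Theorem 2. Conversely, an integer $v$ is non-positive exactly when $1-v$ is positive. So if PosSLP is in NP, it is also in coNP, and then $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. ∎

## 4. Identifying Solutions

We now turn to constructing attack relations. In this section the semantics is HC, and the ranking $a_1\succ\dots\succ a_n$ is strict, with $n\ge2$.

If the ranking is realisable, then there are numbers $m_1\ge\dots\ge m_n>0$ such that

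$$m_i\le w(a_i)\le m_i\Big(1+\sum_jm_j\Big)\qquad\text{for all }i.\tag7$$

Indeed, the degrees themselves satisfy (7). The condition is easy to test, because the best choice is $m_i=\min_{j\le i}w(a_j)$. With some slack, it is also sufficient when the $m_i$ are small.

**Theorem 3.** *Let $0<\gamma<1/12$. Suppose that $\gamma^3/(10\log_2n)\ge m_1\ge\dots\ge m_n>0$ and*

$$m_i\le w(a_i)\le(1-12\gamma)\,m_i\Big(1+\sum_jm_j\Big)\qquad\text{for all }i.$$

*Then the strict ranking $a_1\succ\dots\succ a_n$ is realisable under HC. For rational data, a realisation can be computed in polynomial time.*

We will choose target degrees whose subset sums are finely spaced, and match each required load approximately. The next lemma shows that the errors do not accumulate, even around cycles.

**Lemma 6.** *Let $X:\mathcal A\to(0,1]$ and $0\le e<1$. Suppose that an attack relation satisfies*

$$\Big|\frac{w(a)}{X(a)}-1-\sum_{b\in\mathtt{Att}(a)}X(b)\Big|\le e\qquad\text{for all }a.$$

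*Then its HC degrees satisfy $(1-e)X\le S\le X/(1-e)$.*

*Proof.* Let $R\ge1$ be the largest of all the ratios $S(a)/X(a)$ and $X(a)/S(a)$. Let it be attained at $a$, and put $\sigma=\sum_{b\in\mathtt{Att}(a)}X(b)$.

If $S(a)=RX(a)$, then $w(a)\ge RX(a)(1+\sigma/R)=X(a)(R+\sigma)$, so $R\le1+e$. If $S(a)=X(a)/R$, then $w(a)\le X(a)(1/R+\sigma)$, so $1/R\ge1-e$. In both cases $R\le1/(1-e)$. ∎

*Proof of Theorem 3.* Put

$$T=\sum_jm_j,\qquad g=\gamma/n,\qquad J=\lfloor\log_2n\rfloor-1,\qquad Q=\lceil4/\gamma\rceil,\qquad L=2(J+Q).$$

The hypotheses give $T\ge12\gamma$. Also $L\le10\gamma^{-1}\log_2n$, so $Lm_1\le\gamma^2$ and $n\ge T/m_1\ge4L$.

**A block of similar arguments.** Cut the ranking into consecutive blocks of length $L$, the last possibly shorter. Call a full block *flat* if its last $m$-value is at least $1-\gamma$ times its first.

Until a flat block occurs, the first values of successive blocks shrink by a factor of at least $1-\gamma$. So the blocks up to and including the first flat one, or all blocks if none is flat, have total $m$-value at most $Lm_1/\gamma\le\gamma$. Since $T>\gamma$, a flat block exists. Take the first, and let $\mu$ be its last $m$-value.

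**Targets.** Choose $L$ distinct integers in $[0,n]$ that form $J$ pairs with differences $1,2,\dots,2^{J-1}$ and $Q$ pairs with difference $2^J$. This can be done greedily. As $2^J\le n/2$, the lower member of a new pair has more than $n/2\ge2L$ candidates, and each integer already used excludes at most two.

Define the targets $X_i=X(a_i)$ as follows.

- Before the block, $X_i=(1-\gamma)(1-g)^im_i$.
- In the block, use the values $(1-4\gamma+kg)\mu$ for the chosen integers $k$, in decreasing order.
- After the block, $X_i=(1-5\gamma)(1-g)^im_i$.

Since $(1-g)^n\ge1-\gamma$, the targets before the block are at least $(1-2\gamma)\mu$. Those in it lie between $(1-4\gamma)\mu$ and $(1-3\gamma)\mu$, and those after it are at most $(1-5\gamma)\mu$. It follows that

$$X_{i+1}\le(1-g)X_i,\qquad(1-6\gamma)m_i\le X_i\le(1-\gamma)m_i.\tag8$$

**Subset sums.** Let $Z\ge(1-6\gamma)(T-\gamma)$ be the sum of the targets after the block. We claim that every $t\in[\gamma,Z]$ is within $g/2$ of a subset sum of the targets.

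Let $b\le\gamma$ be the sum of the smaller targets of all the pairs. By selecting one member of each pair, we can obtain $b+kg\mu$ for every integer $0\le k\le Q2^J$. Since $2^J>n/4$, we have $Q2^Jg\ge1$. These sums therefore approximate every point of $[b,b+\mu]$ to within $g/2$.

Now take the longest initial segment of the arguments after the block whose targets sum to at most $t-b$. The remainder lies in $[0,\mu]$, so a selection from the pairs completes the approximation. This proves the claim.

**Attacks.** Put $t_i=w(a_i)/X_i-1$. By (8), $t_i\ge\gamma$ and

$$1+t_i\le\frac{1-12\gamma}{1-6\gamma}(1+T)\le(1-6\gamma)(1+T)\le1+Z.$$

Let the attackers of $a_i$ be the set that the claim provides for $t_i$. Lemma 6, with $e=g/2$, gives

$$S(a_{i+1})\le\frac{(1-g)X_i}{1-g/2}<(1-g/2)X_i\le S(a_i).$$

So the ranking is realised. Every step above takes polynomial time. ∎

Together, Theorems 2 and 3 locate the point at which strict rankings stop constraining the agent.

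**Corollary 2.** *Fix $c>0$, and restrict $\mathcal{DEC}^{HC}_r$ to strict rankings with all weights at least $c/\sqrt n$.*

1. *If $c>1$, every instance with $n$ sufficiently large in terms of $c$ is realisable.*
2. *If $c<1$, the problem is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete.*

*Proof.* For item 1, choose $\gamma>0$ with $(1-12\gamma)c^2\ge1$ and set every $m_i=c/\sqrt n$. Then $w(a_i)\le1\le(1-12\gamma)nm_i^2$, and the bound on $m_1$ holds for large $n$. For item 2, take $K$ in the reduction large enough that $1/(\sqrt n+2)\ge c/\sqrt n$. ∎

## 5. Discussion and Future Work

The closest earlier work is that of Oren and Yun [12]. For HC and CB, their algorithms solve one subset-sum instance per argument. With dynamic programming, this takes polynomial time when the given degrees have a polynomially bounded common denominator. Theorems 1 and 2 show that the corresponding restriction on weights does not help with rankings. Oren and Yun also suggest translating attack inference into satisfiability. By Corollary 1, an exact polynomial-time translation of the ranking problem for HC or CB would put PosSLP, and with it the Euclidean travelling salesman problem, in NP.

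Skiba et al. [15] study the realisability of rankings in unweighted frameworks, and show for several semantics that every ranking is realisable. Example 1 shows that prescribed weights change this. Corollary 2 identifies, to leading order, the lower bound on the weights that restores the property for strict rankings under HC. In particular, if an agent chooses weights from a fixed positive scale and strictly ranks sufficiently many arguments, then some attack relation always explains its answers. A useful rationality test in that setting needs more data, such as ties or constraints on the attacks.

Other inverse problems keep the graph and look for weights. These have been studied for target rankings and degrees [8, 14], for intervals of degrees [13], and for explanations in bipolar frameworks [7]. For labelling semantics, Mumford et al. [11] infer defeats and Zaninotto et al. [17] infer preferences.

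On the technical side, Lemma 3 follows the approach of [1, 6], and Lemma 5 adapts the small-signal idea found in [9]. Hardness of evaluating a given framework would not by itself give Theorem 2, because a different attack relation might realise the same ranking. Lemmas 2 and 4 exclude this. For more on the status of PosSLP, see [4, 10].

Several questions remain open. Theorem 3 covers only HC and strict rankings, and we do not know the corresponding thresholds, if any, for ties or for the other two semantics. The polynomial that bounds the denominators in Theorem 2 has a large degree, so the theorem says nothing about very coarse weight scales. Finally, we have allowed arbitrary attack relations. It would be useful to classify the problem for symmetric, acyclic or sparse ones.

## 6. Conclusions

We have determined the complexity of inferring attacks from initial weights and a ranking for the three semantics considered by Oren and Yun. The problem is NP-complete for the weighted max-based semantics, and $\mathrm{NP}^{\mathrm{PosSLP}}$-complete for the weighted h-categoriser and card-based semantics. Neither ties nor exponentially precise weights are needed for hardness. For strict rankings under the h-categoriser, the problem passes from $\mathrm{NP}^{\mathrm{PosSLP}}$-complete to always solvable, for large $n$, as the lower bound on the weights crosses $1/\sqrt n$.
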